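\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Finding the Optimal Number of Queries in Federated Learning with Differential Privacy:\\ A Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with differential privacy (DP), a client that replies more often must add more noise, so the number of queries has to be tuned. Existing rules compute it from the non-iid degree $\Gamma$ and the initial squared distance $Y_0$, which themselves depend on the private data. We determine what it costs to obtain this information privately when the server is not trusted. For strongly convex losses, the answer has a sharp threshold in the order of smoothness $s$. If the Hessian is H\"older continuous ($s>2$), then in high dimension a vanishing fraction of the privacy budget suffices to find a number of queries whose true expected excess loss is within a factor $1+o(1)$ of the best one for the given datasets. If only the gradient is Lipschitz ($s=2$), every protocol that spends a fraction $\beta$ of the budget can lose a factor polynomial in $1/\beta$. We also find the minimax errors of estimating $\Gamma$ and $Y_0$ over all interactive protocols. Up to constants and truncation at $1$, they are $\sigma+r^2/\sqrt p+r^s$ and $\sigma+r^2/\sqrt p+r^{s-1}$, where $p$ is the dimension, $\sigma$ is the error of one private scalar average, and $r$ is the optimal parameter error of private training. These rates hold under both pure and concentrated DP, in every dimension and for any number of clients from two upward.
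\end{abstract}

\section{Introduction}

Federated learning trains a model through repeated queries from a parameter server (PS) to clients that keep their records locally. When the PS is not trusted, each client protects its replies with DP noise. A fixed privacy budget must cover all of them, so further queries advance the optimization but also enlarge the noise.

Zhou et al.~\cite{zhou} asked which number of queries $T$ and which number of participating clients $b$ give the most accurate final model. They bounded the error of FedSGD with DP on clients (FedSGD-DPC) and minimized the bound. For the Laplace mechanism the resulting $T^*$ is finite, and it depends on the non-iid degree $\Gamma$ and on the squared distance $Y_0$ from the initial model to the optimum. They single out these two quantities as the difficult ones to obtain, and propose proxies computed from the clients' local optima.

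This leaves the central question open in two ways. First, the minimizer of an upper bound need not minimize the actual loss. Second, a data-dependent choice of $T$ consumes privacy budget too. The proposed proxies are not private, and they can be wrong even without noise. If two clients have the losses $\frac12\theta^2\pm\theta$ and training starts at $0$, then $(\Gamma,Y_0)=(\frac12,0)$, whereas the proxies give $(0,1)$.

We therefore ask: \emph{can the optimal number of queries be found privately at a much lower cost than the training itself?} We call a private protocol run for this purpose a \emph{pilot}. The answer turns on a property of the loss that does not appear in the usual convergence bounds. Our contributions are as follows.
\begin{itemize}
\item \emph{With a H\"older continuous Hessian, tuning is asymptotically free.} Two very noisy runs of each of two schedules $(T,b)$ predict which is better at the full budget. In high dimension, a vanishing fraction of the budget selects a $(1+o(1))$-optimal schedule from a list (Theorem~\ref{th:list}). With full participation it competes with every $T\ge0$ (Theorem~\ref{th:all}).
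\item \emph{With only a Lipschitz gradient, this is impossible.} Under the smoothness and convexity assumptions of \cite{zhou}, every pilot with a fraction $\beta$ of the budget loses a factor $\beta^{-\Omega(1)}$ on some datasets, however many rounds it uses (Theorem~\ref{th:no}).
\item \emph{We find the minimax errors for $\Gamma$ and $Y_0$} at every order of smoothness, with no logarithmic gaps (Theorem~\ref{th:mm}). With $N$ clients, $n$ records per client and budget $\epsilon$, a trusted server could release both with error $O(1/(Nn\epsilon))$ in any dimension. Without one, the error can be a constant, even for two clients and approximate DP.
\end{itemize}

Sec.~\ref{s:rel} discusses related work and Sec.~\ref{s:pre} fixes the model. Sec.~\ref{s:alg} presents the algorithms. Secs.~\ref{s:yes} and~\ref{s:no} analyze tuning on the two sides of the threshold, and Sec.~\ref{s:mm} treats $\Gamma$ and $Y_0$. Sec.~\ref{s:con} concludes. All proofs are in the Appendix.

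\section{Related Work}\label{s:rel}

\subsection{Accuracy of FL with DP}
Wu et al.~\cite{wu}, Wei et al.~\cite{wei} and Zhou et al.~\cite{zhou} use convergence bounds to forecast accuracy or to choose the number of rounds. Optimal training errors without a trusted server were obtained in \cite{lowy,gao}. Cai et al.~\cite{cai} and Auddy et al.~\cite{auddy} prove federated lower bounds through Fisher information. Our Lemma~\ref{l:list} follows their method and that of \cite{barnes}. These lower bounds concern a whole model, and do not by themselves show that a single number such as $\Gamma$ or $T^*$ is hard to learn. Federated goodness-of-fit testing~\cite{caitest} and locally private quadratic functionals~\cite{butucea} are the closest scalar problems that we know to have been solved.

\subsection{Private Tuning}
A trusted curator can select among private training runs at a small multiple of the cost of one run \cite{liu,papernot}. This relies on hiding the discarded runs, which an untrusted PS sees. Asi et al.~\cite{asi} prove lower bounds for selection from noisy federated aggregates. Koskela and Kulkarni~\cite{koskela} tune on a subsample, and Panda et al.~\cite{panda} extrapolate hyperparameters from runs with small budgets. The idea of a cheap pilot is thus not ours. To our knowledge, neither a $1+o(1)$ guarantee for it nor an impossibility result was known.

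\subsection{Smooth Functionals and Two-Party Privacy}
For one observation of a vector in Gaussian noise of level $\sigma$, functionals of smoothness $s$ can be estimated at the rate $\sigma+(\sigma\sqrt p)^s$ \cite{nemirovski,koltchinskii}. We borrow from that theory the idea of hiding many small bumps in a function. Removing bias by extrapolating in the noise level is the SIMEX method~\cite{cook}. In our problem the objective function is itself unknown, and a protocol may query it adaptively and choose its own noise. Our lower bounds handle this with two-source extractors~\cite{chor}, following the use of extractors for two-party DP by McGregor et al.~\cite{mcgregor}. The new ingredient is a sparse extractor whose support is separated in Euclidean distance, so that it fits inside a smooth convex loss.

\section{Preliminaries}\label{s:pre}

\subsection{Losses}
There are $N\ge2$ clients with $n$ records each. The loss $f(\theta,\zeta)$ of a model $\theta\in\R^p$ on a record $\zeta$ is public. Let $F_i$ be the average loss of client $i$, let $F=\frac1N\sum_iF_i$, and let $\theta^*$ minimize $F$. Training starts at $\theta_0=0$. With stars denoting minimum values,
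\[
\Gamma=F^*-\frac1N\sum_iF_i^*,\qquad Y_0=\|\theta^*\|^2 .
\]
Norms are Euclidean or operator norms, and $\|X\|_{L^a}=(\E\|X\|^a)^{1/a}$. Fix constants $0<\mu<1<\lambda$, $L>0$ and $s\ge2$. Write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, and put $\bar\alpha=\min\{1,s-2\}$.

\begin{assumption}
Each $f(\cdot,\zeta)$ is $\mu$-strongly convex and $\lambda$-smooth, with $f(0,\zeta)=0$ and $\|\nabla f(0,\zeta)\|\le1$.
\end{assumption}
\begin{assumption}\label{a:sens}
There is a public record $\zeta_0$ such that $\tilde f(\theta,\zeta)=f(\theta,\zeta)-f(\theta,\zeta_0)$ is $1$-Lipschitz in $\theta$ for every $\zeta$.
\end{assumption}
\begin{assumption}
If $s>2$, then $\|\nabla^jf\|\le L$ for $3\le j\le k$, and $\nabla^kf$ is $\alpha$-H\"older in $\theta$ with constant $L$.
\end{assumption}

Let $\cF_s$ be the class of such losses. It contains, for example, regularized logistic regression with suitably scaled features. The normalization $f(0,\zeta)=0$ affects none of the quantities we estimate. The constants $c,C,p_0$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mu,\lambda,L,s$, and on $a$ in $L^a$ bounds.

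\subsection{Differential Privacy}
A protocol has any finite number of rounds. In each round the PS chooses a client and a query, and the client replies using its dataset, its own coins and the transcript so far. The transcript $\Pi$ includes the coins of the PS.

\begin{definition}
Let $P,P'$ be the laws of $\Pi$ on any two inputs that differ in one record. The protocol has \emph{level} $\epsilon$ under
\begin{itemize}
\item \emph{pure DP} if $P(\mathcal A)\le e^\epsilon P'(\mathcal A)$ for all events $\mathcal A$;
\item \emph{concentrated DP}~\cite{bun} if the R\'enyi divergences satisfy $D_a(P\|P')\le a\epsilon^2/2$ for all $a>1$;
\item \emph{approximate DP} if $P(\mathcal A)\le e^\epsilon P'(\mathcal A)+\delta$ for all $\mathcal A$, where $\delta=\epsilon^2/(10p)$.
\end{itemize}
\end{definition}
Pure DP implies the other two notions. Under each notion, the level of a composition is at most the sum of the levels. Unless stated otherwise, $1/n\le\epsilon\le1$. Define
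\begin{equation}\label{e:r}
\sigma=\frac1{n\epsilon\sqrt N},\qquad
r=\begin{cases}\sigma\sqrt{p\min\{p,n\epsilon\}}&\text{under pure DP},\\ \sigma\sqrt p&\text{otherwise}.\end{cases}
\end{equation}

When the datasets range over a finite set, $\Pi$ has a density of the form $\prod_i\mathsf w_i(\pi,\mathcal D_i)$ with respect to a fixed measure. Here $\mathsf w_i$ collects the conditional densities of the replies of client $i$, whose dataset is $\mathcal D_i$. Consequently, groups of clients with independent data remain independent given $\Pi$.

\subsection{FedSGD-DPC}
A \emph{schedule} $S=(T,b)$ selects sets $\mathcal P_0,\dots,\mathcal P_{T-1}$ of $b$ clients in a public round-robin order. Each client replies at most $R=\lceil bT/N\rceil$ times. We use full local batches and the learning rates of \cite{zhou}:
\begin{equation}\label{e:sgd}
\theta_{t+1}=\theta_t-\eta_t\big(\nabla F_{\mathcal P_t}(\theta_t)+w_t\big),\qquad \eta_t=\frac2{\mu(t+\gamma)},\qquad\gamma=\frac{2\lambda}\mu .
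\end{equation}
Here $F_{\mathcal P_t}$ and $w_t$ average the losses and the noises of the selected clients. Each noise coordinate is independently Laplace with scale $2R\sqrt p/(n\epsilon)$, or Gaussian with variance $4R/(n\epsilon)^2$. The run has level $\epsilon$ under pure or concentrated DP, respectively.

Let $v^2$ be the variance of one coordinate of $w_t$. The public \emph{noise radius} and the data-dependent \emph{excess loss} of $S$ are
\[
W(S)=v\sqrt{\frac p{T+\gamma}},\qquad\cE(S)=\E F(\theta_T)-F^*.
\]
For $T\ge1$ we have $v^2\ge4T\sigma^2$, so $W(S)\gtrsim\sigma\sqrt p$. When $b=N$ we write $\cE(T)$.

\section{Framework: Extrapolating in the Privacy Budget}\label{s:alg}

Multiplying all noise by $\tau$ divides the privacy level by $\tau$. Both of our algorithms run at several values of $\tau$ and extrapolate the observed loss. Extrapolating to $\tau=1$ predicts the result of private training, and extrapolating to $\tau=0$ predicts the result without privacy.

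\subsection{Applicable DP Mechanisms}
A \emph{scalar query} assigns a value in $[-B,B]$ to each record. The Laplace mechanism at level $\beta\epsilon$ estimates its global average without bias and with standard deviation $\sqrt8B\sigma/\beta$. Vector queries are answered as follows.

\begin{proposition}\label{p:reply}
Under pure or concentrated DP, there is a number $\nu\asymp r/\sqrt p$ with the following property. For $0<\beta\le1$ and any query with values in the unit ball of $\R^p$, one round at level $\beta\epsilon$ returns its global average plus $(\nu/\beta)(Z+e)$. The vector $Z$ is independent of the past, and its law does not depend on the data, the query or $\beta$. Its coordinates are independent, centered and of unit variance, with Poincar\'e constant at most $2$. Given the past, $\|Z\|_{L^a}\lesssim\sqrt p$ and $\|e\|_{L^a}\lesssim1$.
\end{proposition}

\subsection{Algorithm 1: Comparing Two Schedules}
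The inputs are schedules $S,S'$ and a fraction $0<\beta\le1$. Put $\tau=4/\beta$, $c_1=(4-\tau^{-2})/3$ and $c_2=1-c_1$.
\begin{itemize}
\item \textbf{Step 1.} For $j=1,2$, run both schedules with their noise multiplied by $j\tau$. Call the final models $\theta^j$ and $\theta'^j$.
\item \textbf{Step 2.} Ask the scalar query $\sum_jc_j[\tilde f(\theta^j,\zeta)-\tilde f(\theta'^j,\zeta)]$ at level $\epsilon/\tau$, with the public bound $B=\sum_j|c_j|\,\|\theta^j-\theta'^j\|$.
\item \textbf{Step 3.} Add back the public terms involving $\zeta_0$. Return the result $\widehat D$ as an estimate of $\cE(S)-\cE(S')$.
\end{itemize}
The total level is at most $4\epsilon/\tau=\beta\epsilon$.

\subsection{Algorithm 2: Estimating $\Gamma$}
Put $q=1-\mu/\lambda$ and $T_0=\lceil\log\sigma/\log q\rceil$. Fix $\omega>1$ with $q\omega^{2s}<1$, and a small constant $\beta_0>0$.
\begin{itemize}
\item \textbf{Step 1.} For $\tau=1,\dots,k+1$, take $T_0$ gradient steps of size $1/\lambda$ from $0$. In step $t$, query $\nabla\tilde f$ by Proposition~\ref{p:reply} with $\beta=\beta_0\omega^{t-T_0}/\tau$, and add the public gradient at $\zeta_0$. Call the result $\theta^{(\tau)}$.
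\item \textbf{Step 2.} Estimate each $F(\theta^{(\tau)})$ by a scalar query at level $\beta_0\epsilon$, with $B=\|\theta^{(\tau)}\|$. Combine these estimates with the weights $d_\tau=(-1)^{\tau-1}\binom{k+1}\tau$.
\item \textbf{Step 3.} Each client releases $F_i^*$ with Laplace noise at level $\beta_0\epsilon$. Subtract the average from the result of Step 2.
\end{itemize}
All local minimizers have norm at most $1/\mu$, so $F_i^*$ has sensitivity at most $2/(\mu n)$. The levels in each run form a geometric series. Hence the total level is at most $\epsilon$ when $\beta_0$ is small enough. Appendix~\ref{ap:up} gives the variant for $Y_0$.

\section{Analysis of Tuning with a H\"older Continuous Hessian}\label{s:yes}

Let $\theta_t(\tau)$ denote the iterates of \eqref{e:sgd} with $w_t$ replaced by $\tau w_t$. Let $A(S)=\|\theta_T(0)-\theta^*\|$ be the error of the noiseless run.

\begin{lemma}[Two-sided convergence bound]\label{l:two}
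For every $f\in\cF_2$ and every schedule, $\cE(S)\asymp A(S)^2+W(S)^2$.
\end{lemma}

\begin{lemma}[Accuracy of a comparison]\label{l:cmp}
For $s>2$, Algorithm 1 satisfies
\[
\big\|\widehat D-\cE(S)+\cE(S')\big\|_{L^2}\lesssim\beta^{-3}\big(W_{\max}^{\bar\alpha}+p^{-1/2}\big)\big(\cE(S)+\cE(S')\big),
\]
where $W_{\max}$ is the larger of the two noise radii.
\end{lemma}

\begin{theorem}\label{th:list}
Let $s>2$ and $0<\beta,\iota\le1$. Let $S_1,\dots,S_K$ be schedules for either mechanism, with noise radii at most $W_{\max}$. There is a pilot of level $\beta\epsilon$ that, for every $f\in\cF_s$ and all datasets, selects $\widehat S$ with
\[
\cE(\widehat S)\le(1+\iota)\min_j\cE(S_j),
\]
except with probability at most $CK^9\beta^{-6}\iota^{-2}\big(W_{\max}^{2\bar\alpha}+1/p\big)$.
\end{theorem}

\begin{theorem}[Tuning is asymptotically free]\label{th:all}
Let $s>2$. Consider the Laplace mechanism with $b=N$ and $p\le n\epsilon$. Suppose that $r\to0$ and $p/\log^9(1/r)\to\infty$. Then a pure DP pilot of level $o(\epsilon)$ outputs $\widehat T$ such that, with probability $1-o(1)$,
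\[
\cE(\widehat T)\le(1+o(1))\inf_{T\ge0}\cE(T).
\]
The convergence is uniform over $f\in\cF_s$ and over the datasets.
\end{theorem}

\textbf{Remark:} The benchmark is the true expected loss on the given datasets. The pilot never estimates $\Gamma$ or $Y_0$. Together with the final run, it has level $(1+o(1))\epsilon$.

\section{Analysis of Tuning with a Lipschitz Gradient}\label{s:no}

\subsection{What a Private Protocol Cannot Learn}
The following three lemmas hold for $p\ge p_0$, for every level $0<\epsilon\le3$, and under all three notions of DP. Records are vectors of norm at most $1/4$. Put $m=\lfloor(p-1)/2\rfloor$, and form two groups of $N'=\lfloor N/2\rfloor$ clients. Group 1 uses the first $m$ coordinates and group 2 uses the next $m$. A remaining client holds only zero records. The average of all records is then $z=(z_1,z_2,0)$.

\begin{lemma}[No short list contains the mean]\label{l:list}
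For every sufficiently large absolute constant $J\in\mathbb N$, there are a number $\Delta\asymp\min\{1,r\}$ with $\Delta\le1/8$, and a finitely supported prior on datasets under which the groups are independent, with the following property. For every protocol of level $\epsilon$, every list $\mathcal L(\Pi)$ of at most $J^{2m/5}$ points of $\R^m$, and $j=1,2$,
\[
\Pr\big\{\dist(z_j,\mathcal L(\Pi))\le\Delta\ \text{ or }\ \|z_j\|>2\sqrt J\Delta\big\}\le10^{-4}.
\]
\end{lemma}

We fix one sufficiently large $J$, and choose $p_0$ afterwards.

\begin{lemma}[A hidden sign]\label{l:hide}
There are disjoint finite sets $\cC_+,\cC_-\subset\R^{2m}\times\{0\}$ whose points have norm $O(\Delta)$ and are all more than $2\Delta$ apart, with the following property. For every protocol of level $\epsilon$ that outputs a sign, there are datasets and a sign $\chi$ such that $\dist(z,\cC_\chi)\le\Delta/10$ and the output differs from $\chi$ with probability at least $2/5$.
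\end{lemma}

\begin{lemma}[Inner products]\label{l:ip}
Under the prior of Lemma~\ref{l:list}, every protocol of level $\epsilon$ estimates $\langle z_1,z_2\rangle$ with root mean squared error $\gtrsim\Delta^2/\sqrt p$.
\end{lemma}

\subsection{Hardness of Choosing $T$}
We now place the hidden sign in the loss. Let $\varphi(x)=\varphi_0(\|x\|^2)$ be a fixed smooth function that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge1$. Let $P(x)$ be one of $1$, $x_p$ and $\frac12\|x\|^2$. Let $y=y_0\mathbf e_p$, where $2\Delta\le y_0\le1/4$. For a small constant $c_0\le1/10$, define
\begin{equation}\label{e:hard}
f_\pm(\theta,\zeta)=\tfrac12\|\theta\|^2-\langle y+\zeta,\theta\rangle\pm c_0\Delta^s\sum_{\chi=\pm1}\ \sum_{c\in\cC_\chi}\chi\,(\varphi P)\Big(\frac{\theta-y-c}\Delta\Big).
\end{equation}
The bumps have disjoint supports, which avoid the origin. The $j$th derivative of the last term has norm $O(c_0\Delta^{s-j})$ for $j\le k+1$, independently of $p$. Interpolating between $j=k$ and $j=k+1$ shows that its $k$th derivative is $\alpha$-H\"older with constant $O(c_0)$. So for small $c_0$ both losses belong to $\cF_s$, with $\zeta_0=0$, and their Hessians have eigenvalues in $[\mu,(1+\lambda)/2]$.

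The three choices of $P$ hide the value, the slope and the curvature of $F$ near its minimizer. The hidden curvature has size $\Delta^{s-2}$. It stays bounded away from zero as $\Delta\to0$ exactly when $s=2$.

\begin{theorem}[Cheap tuning is impossible]\label{th:no}
Consider the Laplace mechanism with $b=N$. Let $0<\beta\le1$ and $p_0\le p\le\beta n\epsilon$. There is a loss $f\in\cF_2$ such that every pure DP pilot of level $\beta\epsilon$ has datasets on which, with probability at least $2/5$, its output satisfies
\[
\cE(\widehat T)\ge c\,\beta^{-c}\inf_{T\ge0}\cE(T).
\]
Here $c>0$ depends only on $\mu$ and $\lambda$.
\end{theorem}

\textbf{Remark:} Theorems~\ref{th:all} and~\ref{th:no} apply in a common regime, for instance $N=2$, $n\epsilon=p^2\to\infty$ and $\beta\to0$ slowly. There the best achievable approximation factor tends to $1$ for every $s>2$, and to infinity for $s=2$.

\section{Analysis of Estimating $\Gamma$ and $Y_0$}\label{s:mm}

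For $Q\in\{\Gamma,Y_0\}$, define the minimax error
\[
\cR(Q)=\sup_{f\in\cF_s}\ \inf_{\text{protocols of level }\epsilon}\ \sup_{\text{datasets}}\|\widehat Q-Q\|_{L^2}.
\]

\begin{theorem}\label{th:mm}
Let $s\ge2$, $N\ge2$, $p\ge1$ and $1/n\le\epsilon\le1$. Under pure DP and under concentrated DP,
\[
\cR(\Gamma)\asymp\min\Big\{1,\ \sigma+\frac{r^2}{\sqrt p}+r^s\Big\},\qquad
\cR(Y_0)\asymp\min\Big\{1,\ \sigma+\frac{r^2}{\sqrt p}+r^{s-1}\Big\}.
\]
The upper bounds use $O(\log(2/\sigma))$ replies per client. The lower bounds also hold under approximate DP.
\end{theorem}

\textbf{Remark I:} One run of Algorithm 2 has parameter error $O(r)$, and Lemma~\ref{l:list} shows that this is optimal for $r\le1$. For $s=2$, the theorem therefore says that nothing beats training a model and plugging it in.

\textbf{Remark II:} Under concentrated DP with $r\le1$, the middle term is at most $\sigma$. Thus $\Gamma$ is as easy as a scalar average exactly when $p\lesssim\sigma^{-2(1-1/s)}$. Under pure DP with $p\le n\epsilon$, the middle term is $\sigma^2p^{3/2}$. It is present already for quadratic losses, so no amount of smoothness gives the scalar rate beyond $p\asymp\sigma^{-2/3}$.

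\textbf{Remark III:} The usual conversion from concentrated DP~\cite{bun} matches the approximate DP lower bounds up to powers of $\log(1/\delta)$. For $p\ge Nn^2\epsilon^2$ the error is a constant, although $\Gamma$ and $Y_0$ have sensitivity $O(1/(Nn))$.

\section{Conclusion and Future Work}\label{s:con}

The best number of queries depends on private data, and we have determined when it can be learned cheaply. Any H\"older continuity of the Hessian suffices in high dimension, while a Lipschitz gradient does not. The same methods give the minimax errors for the two quantities on which the existing tuning rule depends.

Our results are theoretical. We have not optimized the constants, and those in the lower bounds are very large. The hard losses are built by the probabilistic method. The dependence on the condition number and the case of nonconvex losses remain open.

\appendix

\subsection{Proof of Proposition~\ref{p:reply}}
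Gaussian and Laplace variables of unit variance satisfy the Poincar\'e inequality $\Var g\le2\E\|\nabla g\|^2$ \cite{bobkov}. This inequality passes to products, and hence to normalized sums of independent copies.

Under concentrated DP, each client adds Gaussian noise of standard deviation $2/(n\beta\epsilon)$ to each coordinate of its average. Then $\nu=2\sigma$ and $e=0$. Under pure DP with $p\le n\epsilon$, it adds Laplace noise of scale $2\sqrt p/(n\beta\epsilon)$. Then $\nu=\sqrt{8p}\,\sigma$ and $e=0$.

Under pure DP with $p>n\epsilon$, we use a variant of the halfspace mechanism of \cite{duchi}. Each client sends $M=\lceil n\epsilon\rceil\le2n\epsilon$ independent messages. For each one it picks a uniformly random record, with query value $x$, and draws $G\sim\mathcal N(0,I)$. If $\langle G,x\rangle<0$, it reflects $G$ across $x^\perp$ with probability $\beta\|x\|/8$. Let $Y$ be the result.

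Relative to the Gaussian law, $Y$ has density $1+\frac\beta{8n}\sum_x\|x\|\operatorname{sign}\langle x,Y\rangle$, where the sum is over the client's records. Changing one record changes this by a factor of at most $1+2\beta/(7n)$. So the $M$ messages have level at most $\beta\epsilon$. Also, $\E Y$ is $c'\beta$ times the client's average, where $c'=\sqrt{2/\pi}/8$.

The PS averages $Y/(c'\beta)$ over all messages. The result has the stated form with
\[
\nu=\frac1{c'\sqrt{NM}},\qquad Z=\frac{\sum G}{\sqrt{NM}},\qquad e=\frac{\sum(Y-G-\E Y)}{\sqrt{NM}}.
\]
The summands of $e$ are independent and centered. They have bounded moments, because a reflection changes only one Gaussian coordinate. The Marcinkiewicz--Zygmund inequality gives $\|e\|_{L^a}\lesssim1$. \qed

\subsection{Proof of Lemma~\ref{l:two}}
The map $\theta\mapsto\theta-\eta_t\nabla F_{\mathcal P_t}(\theta)$ multiplies distances by a factor between $1-\lambda\eta_t$ and $1-\mu\eta_t$. Taking logarithms gives
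\begin{equation}\label{e:prod}
\prod_{j=t}^{T-1}(1-\kappa\eta_j)\asymp\Big(\frac{t+\gamma}{T+\gamma}\Big)^{2\kappa/\mu}
\end{equation}
for each fixed $\kappa\in[\mu,\lambda)$, and also for $\kappa=\lambda$ if $t\ge1$.

For $a\ge2$ and $\E[\xi\mid X]=0$, we have $\|X+\xi\|_{L^a}^2\le\|X\|_{L^a}^2+(a-1)\|\xi\|_{L^a}^2$ \cite{ricard}. The vector case follows from the scalar case by taking inner products with an independent Gaussian vector. Applying this at each step gives
\begin{equation}\label{e:mom}
\|\theta_t(\tau)-\theta_t(\tau')\|_{L^a}^2\lesssim(\tau-\tau')^2pv^2\sum_{j<t}\eta_j^2\Big(\frac{j+\gamma}{t+\gamma}\Big)^4\lesssim\frac{(\tau-\tau')^2pv^2}{t+\gamma}.
\end{equation}
Since $\cE\asymp\E\|\theta_T-\theta^*\|^2$, this yields $\cE\lesssim A^2+W^2$ and $A^2\lesssim\cE+W^2$.

It remains to show that $\cE\gtrsim W^2$, which is trivial for $T=0$. Let $V_t=\E\|\theta_t-\E\theta_t\|^2$. This is half the mean squared distance between two independent copies of $\theta_t$. Therefore $V_{t+1}\ge(1-\lambda\eta_t)^2V_t+\eta_t^2pv^2$. By \eqref{e:prod}, the last $\lceil T/2\rceil$ steps give $V_T\gtrsim W^2$. Finally, $\cE\gtrsim V_T$. \qed

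\subsection{Proof of Lemma~\ref{l:cmp}}
We may assume that $s\le3$. Fix one schedule, and put $x_t=\theta_t(\tau)-\theta_t(0)$. Define the linearization
\[
L_0=0,\qquad L_{t+1}=\big(I-\eta_t\nabla^2F_{\mathcal P_t}(\theta_t(0))\big)L_t-\eta_tw_t .
\]
It is centered and does not depend on $\tau$. As in \eqref{e:mom}, $\|L_T\|_{L^a}\lesssim W$. The remainder $\rho_t=x_t-\tau L_t$ satisfies
\[
\|\rho_{t+1}\|\le(1-\mu\eta_t)\|\rho_t\|+C\eta_t\|x_t\|^{s-1}.
\]
By \eqref{e:prod} and \eqref{e:mom},
\[
\|\rho_T\|_{L^2}\lesssim(\tau W)^{s-1}\sum_{t<T}\eta_t\Big(\frac{t+\gamma}{T+\gamma}\Big)^{2-(s-1)/2}\lesssim(\tau W)^{s-1}.
\]
Expand $F$ to second order at $\theta_T(0)$, where its gradient has norm at most $\lambda A$. For $\tau\ge1$,
\[
\E F(\theta_T(\tau))=F(\theta_T(0))+\tfrac{\tau^2}2\E\langle L_T,\nabla^2F(\theta_T(0))L_T\rangle+O\big(A(\tau W)^{s-1}+(\tau W)^s\big).
\]
By Lemma~\ref{l:two}, the error term is $O(\tau^3W^{\bar\alpha}\cE)$. The weights satisfy $c_1+c_2=1$ and $c_1\tau^2+c_2(2\tau)^2=1$. So they reproduce the two main terms at multiplier $1$, and the bias of $\widehat D$ is as claimed.

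The derivative of $\theta_T(\tau)$ with respect to $w_t$ has norm at most $\tau\eta_t\prod_{j>t}(1-\mu\eta_j)$. The Poincar\'e inequality and the sum in \eqref{e:mom} give
\[
\Var F(\theta_T(\tau))\lesssim\frac{\tau^2W^2}p\,\E\|\nabla F(\theta_T(\tau))\|^2\lesssim\frac{\tau^2W^2}p(A^2+\tau^2W^2)\lesssim\frac{\tau^4\cE^2}p .
\]

Finally, the bound in Step 2 satisfies $\|B\|_{L^2}\lesssim\tau\sqrt{\cE(S)+\cE(S')}$. If both schedules have $T=0$, then $B=0$. Otherwise $\sigma\lesssim W_{\max}/\sqrt p$. In both cases the scalar noise has $L^2$ norm
\[
O(\tau\sigma\|B\|_{L^2})\lesssim\tau^2\big(\cE(S)+\cE(S')\big)/\sqrt p .
\]
Adding the three errors proves the lemma. \qed

\subsection{Proof of Theorem~\ref{th:list}}
Scan the list. Compare the current schedule with the next one by Algorithm 1 with fraction $\beta/K$, and keep the one estimated to be better. Put $t=\iota/(6K)$. By Lemma~\ref{l:cmp}, Chebyshev's inequality and a union bound, all comparisons have error at most $t(\cE(S)+\cE(S'))$, except with the stated probability. Each comparison then loses a factor of at most $(1+t)/(1-t)\le e^{3t}$. The total loss is at most $e^{\iota/2}\le1+\iota$. \qed

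\subsection{Proof of Theorem~\ref{th:all}}
Here $r=\sigma p$ and $W^2\asymp r^2T$, and \eqref{e:prod} gives $A\lesssim(T+1)^{-2}$. By Lemma~\ref{l:two}, $\cE(\lceil r^{-2/5}\rceil)\lesssim r^{8/5}$, whereas $\cE(T)\gtrsim r$ for $T\ge1/r$. So for small $r$ the infimum is attained at some $T<1/r$.

Let $1\le T\le T'\le(1+\iota)T$. The first $T$ steps of the longer run form the shorter run with noise multiplier $T'/T$. By \eqref{e:mom} and Cauchy--Schwarz, this multiplier changes the expected loss by $O(\iota W\sqrt{\cE(T)})$. By $\lambda$-smoothness and $\eta_t\le1/\lambda$, each further step raises the expected loss by at most $\lambda\eta_t^2pv^2/2$. These increases sum to $O(\iota W^2)$. Hence $\cE(T')\le(1+C\iota)\cE(T)$.

Apply Theorem~\ref{th:list} to $0$ and the values $\lfloor(1+\iota)^j\rfloor\le2/r$. Then $K\lesssim\iota^{-1}\log(1/r)$ and $W_{\max}^2\lesssim r$. The failure probability tends to zero if $\beta$ and $\iota$ tend to zero slowly enough. \qed

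\subsection{Proof of Lemma~\ref{l:list}}
\emph{The prior.} We describe group 1; group 2 is an independent copy. Assume $m\ge J^2$. Define
\[
\begin{array}{lll}
n_0=\min\{n,\lfloor m/(J\epsilon)\rfloor\},& B=Jn_0\epsilon&\text{under pure DP},\\[2pt]
n_0=\min\{n,\lfloor m/(J^2\epsilon^2)\rfloor\},& B=J^2n_0^2\epsilon^2&\text{otherwise},
\end{array}
\]
with $p_0$ large enough that $n_0\ge1$. Put $\ell^2=\min\{1/4,m/(N'B)\}$. Let $u\in[-\ell,\ell]^m$ have independent coordinates with density $\ell^{-1}\cos^2(\pi x/(2\ell))$.

Given $u$, a \emph{draw} $X$ is the average of $J$ independent vectors in $\{\pm1\}^m$, each with independent coordinates and mean $u$. The corresponding record is $X/(4\sqrt m)$. Under pure DP, each client holds $n_0$ copies of one draw of its own. Otherwise it holds $n_0$ independent draws. Its other records are zero.

Put $\kappa=N'n_0/(4Nn)$, $\bar u=\kappa u/\sqrt m$ and $\Delta=\kappa\ell/\sqrt J\le1/8$. Up to constants,
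\[
\Delta\asymp\min\Big\{\frac{n_0}n,\ \frac1n\sqrt{\frac{pn_0}{N\epsilon}}\Big\}\ \text{ under pure DP},\qquad
\Delta\asymp\min\Big\{\frac{n_0}n,\ \sigma\sqrt p\Big\}\ \text{ otherwise}.
\]
Substituting $n_0$ gives $\Delta\asymp\min\{1,r\}$ in both cases.

Given $u$, a coordinate of the average draw has variance at most $1/(JN')$ or $1/(JN'n_0)$, respectively. By the choice of $n_0$, this is at most $4\ell^2/J$. Thus
\begin{equation}\label{e:close}
\E\|z_1-\bar u\|^2\le4\Delta^2,\qquad\|\bar u\|\le\sqrt J\Delta .
\end{equation}

\emph{Fisher information.} In this step $C_1,C_2,C_3$ are absolute constants that do not depend on $J$. Fix $u$. The score $\mathsf s$ of a draw has independent coordinates $J(X_l-u_l)/(1-u_l^2)$. They are centered, bounded by $2J$, and of variance at most $2J$. By Hoeffding's lemma, $\E e^{\langle x,\mathsf s\rangle}\le e^{J\|x\|^2}$.

Let $g_i(\Pi)$ be the conditional expectation, given $\Pi$, of the total score of client $i$. The score of $\Pi$ is $\sum_ig_i$. If each client is given its own parameter $u^i$, the product-form density of $\Pi$ still integrates to $1$. Differentiating in $u^i$ and $u^j$ gives $\E\langle g_i,g_j\rangle=0$ for $i\ne j$. So the trace of the Fisher information is $\sum_iG_i$, where $G_i=\E\|g_i\|^2$.

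Under pure DP, group privacy bounds the ratio of the posterior to the prior of the client's draw by $e^{n_0\epsilon}$. Jensen's inequality gives $\langle x,g_i\rangle\le n_0\epsilon+J\|x\|^2$ for all $x$. Taking $x=g_i/(2J)$ yields $G_i\le4B$.

In the other cases, $G_i=\sum_{j\le n_0}\E V_j$, where $V_j=\langle\mathsf s_j,g_i(\Pi)\rangle$ and $|V_j|\le4J^2n_0m$. Let $\Pi'$ be the transcript when draw $j$ is replaced by an independent copy, and put $V_j'=\langle\mathsf s_j,g_i(\Pi')\rangle$. Then $\E V_j'=0$ and $\E V_j'^2\le2JG_i$. Condition on all draws and on the copy. Concentrated DP bounds the $\chi^2$ divergence between the two transcript laws by $e^{\epsilon^2}-1$, so Cauchy--Schwarz applies. Under approximate DP, apply the definition to the positive and negative parts of $V_j$. In both cases, with $\delta=0$ in the first,
\[
\E V_j\le C_1\epsilon\sqrt{JG_i}+8\delta J^2n_0m .
\]
Summing over $j$ gives $G_i\le C_1\sqrt{BG_i}+B$. Hence $G_i\le C_2B$ under all three notions.

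\emph{Lists.} Efroimovich's inequality (see \cite{aras}) bounds the conditional differential entropy by
\[
h(u\mid\Pi)\ge\frac m2\log\frac{2\pi em}{\mathcal I},
\]
where $\mathcal I$ is the trace of the prior Fisher information plus the expected trace of the Fisher information of $\Pi$. Here $\mathcal I\le\pi^2m/\ell^2+C_2N'B\le(\pi^2+C_2)m/\ell^2$. Since $h(u)\le m\log(2\ell)$, we obtain $I(u;\Pi)\le C_3m$.

A ball of radius $\rho$ in $\R^m$ has volume at most $(2\pi e\rho^2/m)^{m/2}$. The density of $\bar u$ is at most $(\sqrt m/(\sqrt J\Delta))^m$. So $\bar u$ lies within $301\Delta$ of a fixed list of $J^{2m/5}$ points with probability at most $(1250J^{-1/10})^m$. Fano's inequality gives
\[
\Pr\{\dist(\bar u,\mathcal L(\Pi))\le301\Delta\}\le\frac{C_3m+\log2}{m\log(J^{1/10}/1250)}\le5\cdot10^{-5}
\]
for large $J$. By \eqref{e:close}, $\Pr\{\|z_1-\bar u\|>300\Delta\}<5\cdot10^{-5}$. Outside these two events, $z_1$ is farther than $\Delta$ from the list and has norm at most $2\sqrt J\Delta$. \qed

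\subsection{Proof of Lemma~\ref{l:hide}}
Round $z_1$ and $z_2$ to the grid of side $\Delta/(8\sqrt m)$, and call the result $\hat z=(\hat z_1,\hat z_2)$. Rounding moves $z$ by less than $\Delta/10$. Let $\mathcal G$ be the set of grid points of $\R^m$ with norm at most $3\sqrt J\Delta$. Let $D$ be the number of grid points of $\R^{2m}$ within $2\Delta$ of a given grid point. Comparing volumes gives $|\mathcal G|\le e^{Cm}$ and $D\le(64\pi e\cdot2.09^2)^m\le e^{8m}$.

\emph{Construction.} Give each grid point of $\R^{2m}$ an independent uniform label in $[0,1]$ and an independent uniform sign. Let $\cC_\chi$ consist of the points of $\mathcal G\times\mathcal G$ that have sign $\chi$ and carry the largest label within distance $2\Delta$. The selected points are more than $2\Delta$ apart. Each point of $\mathcal G\times\mathcal G$ belongs to $\cC_\chi$ with probability $\pi_0=1/(2D)$.

The membership indicators have a dependency graph of chromatic number at most $D^2$. By \cite{janson}, a sum of $h$ of them falls below its mean by $t$ with probability at most $\exp(-2t^2/(D^2h))$. Put $M=\lceil e^{33m}\rceil$. For fixed sets $\mathcal A,\mathcal B\subset\mathcal G$ of size $M$, the bound
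\begin{equation}\label{e:ext}
|\cC_\chi\cap(\mathcal A\times\mathcal B)|\ge0.99\,\pi_0M^2
\end{equation}
therefore fails with probability at most $\exp(-cM^2/D^4)\le\exp(-cMe^m)$. There are at most $e^{2CmM}$ such pairs. So \eqref{e:ext} holds for all pairs and both signs with probability $1-o(1)$ as $m\to\infty$.

By Markov's inequality, with probability at least $1/11$ the construction also satisfies
\begin{equation}\label{e:mass}
\Pr\nolimits_{\rm prior}\{\hat z\in\cC_+\cup\cC_-\}\le2.2\,\pi_0 .
\end{equation}
Fix sets with both properties. They do not depend on the protocol.

\emph{Error of a protocol.} Given $\Pi$, call a value of $\hat z_j$ \emph{light} if it lies in $\mathcal G$ and has posterior probability at most $1/(2M)$. Fewer than $2M\le J^{2m/5}$ values have larger posterior probability. By Lemma~\ref{l:list}, $\hat z_j$ is light except with probability $10^{-4}$. By Markov's inequality, with probability at least $0.98$ over $\Pi$, both posteriors give mass at least $0.99$ to light values.

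Fix such a transcript, and condition on both values being light. Then $\hat z_1$ and $\hat z_2$ are independent, and all their atoms are at most $1/M$. Each law is thus a mixture of uniform laws on sets of size $M$ \cite{chor}. By \eqref{e:ext},
\[
\Pr\{\hat z\in\cC_\chi\mid\Pi\}\ge0.99^3\pi_0\qquad\text{for both signs }\chi.
\]
If $\hat\chi$ is the output, it follows that $\Pr\{\hat z\in\cC_{-\hat\chi}\}\ge0.98\cdot0.99^3\pi_0$. Dividing by \eqref{e:mass} shows that the error probability, conditional on $\hat z\in\cC_+\cup\cC_-$, exceeds $2/5$. This conditioning concerns only the datasets, so some fixed datasets have at least this error probability. \qed

\subsection{Proof of Lemma~\ref{l:ip}}
Let $\Sigma_j$ be the posterior covariance of $z_j$. Suppose that at least $m/3$ of its eigenvalues are at most $\Delta^2/(40m)$. With posterior probability at least $0.9$, $z_j$ is then within $\Delta/2$ of an affine subspace of dimension at most $2m/3$. The part of this subspace with norm at most $3\sqrt J\Delta$ has a $(\Delta/2)$-net of size at most $(1+12\sqrt J)^{2m/3}\le J^{2m/5}$. Using this net in Lemma~\ref{l:list} shows that such transcripts have probability at most $2\cdot10^{-4}$.

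So with probability at least $1/2$, we have $\Sigma_j\succeq\frac{\Delta^2}{40m}P_j$ for both $j$, where $P_1,P_2$ are orthogonal projections of rank at least $2m/3$. Their ranges intersect in dimension at least $m/3$. By posterior independence,
\[
\Var(\langle z_1,z_2\rangle\mid\Pi)\ge\tr(\Sigma_1\Sigma_2)\ge\Big(\frac{\Delta^2}{40m}\Big)^2\frac m3 .
\]
The mean squared error is at least the expected posterior variance. \qed

\subsection{Proof of Theorem~\ref{th:no}}
Apply Lemma~\ref{l:hide} at level $\beta\epsilon$. Since $p\le\beta n\epsilon$, we have $\Delta\asymp r/\beta$, where $r=\sigma p$ refers to level $\epsilon$. Take the loss $f_+$ of \eqref{e:hard} with $s=2$, $P(x)=\frac12\|x\|^2$ and $y_0=2\Delta$.

Suppose that $z$ is within $\Delta/10$ of $c\in\cC_\chi$, and put $\kappa_\chi=1+\chi c_0$. On the ball of radius $\Delta/2$ around $y+c$, the function $F$ is quadratic with Hessian $\kappa_\chi I$. Its gradient vanishes at
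\[
\theta^*=y+c+(z-c)/\kappa_\chi,
\]
which is within $\Delta/5$ of the center. In particular, $\|\theta^*\|\asymp\Delta$.

By \eqref{e:prod}, the noiseless run comes within $\Delta/4$ of $\theta^*$ after $O(1)$ steps, and stays there. Each earlier step multiplies the distance by at least $1-(1+\lambda)/(2\lambda)>0$. Each later step multiplies it by exactly $1-\kappa_\chi\eta_t$. Put $a_\chi=4\kappa_\chi/\mu$. Then \eqref{e:prod} and Lemma~\ref{l:two} give, for every $T\ge0$,
\[
\cE(T)\asymp r^2\big(\beta^{-2}(T+1)^{-a_\chi}+T\big).
\]

Let $u_\chi=2/(1+a_\chi)$, so that $u_+<u_-$. Choosing $T=\lceil\beta^{-u_\chi}\rceil$ shows that $\inf_T\cE(T)\lesssim r^2\beta^{-u_\chi}$. Put $u=(u_++u_-)/2$.
\begin{itemize}
\item If $\chi=+$, every $T>\beta^{-u}$ loses a factor $\gtrsim\beta^{-(u-u_+)}$.
\item If $\chi=-$, every $T\le\beta^{-u}$ loses a factor $\gtrsim\beta^{-a_-(u_--u)}$.
\end{itemize}
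Turn the pilot into a test that outputs $+$ exactly when $\widehat T\le\beta^{-u}$. By Lemma~\ref{l:hide}, this test errs with probability at least $2/5$ on some datasets. Every error falls under one of the two cases. \qed

\subsection{Proof of Theorem~\ref{th:mm}: Upper Bounds}\label{ap:up}
Since $0\le\Gamma\le1/(2\mu)$ and $Y_0\le1/\mu^2$, we may assume that $r\le1$. Note that $\sigma\lesssim\nu$.

\emph{An ideal run.} The map $\Phi(\theta)=\theta-\nabla F(\theta)/\lambda$ is $q$-Lipschitz and fixes $\theta^*$. A run of Algorithm 2 satisfies
\[
\theta_t=\Phi(\theta_{t-1})-\tau\nu_t(Z_t+e_t),\qquad\nu_t=\frac{\nu\omega^{T_0-t}}{\lambda\beta_0}.
\]
For real $\tau$, define $x_0(\tau)=0$ and $x_t(\tau)=\Phi(\theta^*+x_{t-1}(\tau))-\theta^*-\tau\nu_tZ_t$. Write $x=x_{T_0}$. Since $q\omega<1$ and $q^{T_0}\le\sigma$, contraction gives
\begin{equation}\label{e:ideal}
\|\theta^{(\tau)}-\theta^*-x(\tau)\|_{L^a}\lesssim\nu .
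\end{equation}

Let $U=\sum_t\omega^{-2(T_0-t)}\nu_t\|Z_t\|$ and $U_t=\omega^{2(T_0-t)}U$. Then $\|U\|_{L^a}\lesssim r$ and $\nu_t\|Z_t\|\le U_t$. Because $q\omega^{2s}<1$, for $1\le j\le s$ we have
\begin{equation}\label{e:rec}
b_0=0,\quad b_t\le qb_{t-1}+CU_t^j\ \text{ for all }t\quad\Longrightarrow\quad b_t\lesssim U_t^j .
\end{equation}
In particular, $\|x(\tau)\|\lesssim U$ for $0\le\tau\le k+1$, and each run has parameter error $O(r)$ in $L^a$. Steps 2 and 3 add error $O(\sigma)$.

This settles $s=2$. Each $F(\theta^{(\tau)})$ is within $O(r^2)$ of $F^*$ in $L^2$, and $\sum_\tau d_\tau=1$. Also, $\|\theta^{(1)}\|^2$ is within $O(r)$ of $Y_0$. Assume from now on that $s>2$.

\emph{Expansion in $\tau$.} For $1\le j\le k-1$, the chain rule gives
\[
x_t^{(j)}=\nabla\Phi\,x_{t-1}^{(j)}-\mathbf 1_{j=1}\nu_tZ_t+\sum\nabla^i\Phi\big[x_{t-1}^{(j_1)},\dots,x_{t-1}^{(j_i)}\big].
\]
The sum has boundedly many terms, each with $i\ge2$ and $j_1+\dots+j_i=j$. Induction on $j$, using \eqref{e:rec}, gives $\sup_\tau\|x_t^{(j)}\|\lesssim U_t^j$.

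Let $[\cdot]$ denote the $\alpha$-H\"older seminorm in $\tau$. For $1\le i\le k-1$, the map $\nabla^i\Phi$ is bounded and $\alpha$-H\"older, so $[\nabla^i\Phi(\theta^*+x_{t-1})]\lesssim U_t^\alpha$. For $1\le j\le k-2$, interpolation gives $[x_{t-1}^{(j)}]\lesssim U_t^{j+\alpha}$. The chain rule formula therefore implies
\[
[x_t^{(k-1)}]\le q[x_{t-1}^{(k-1)}]+CU_t^{s-1}.
\]
Since $x(0)=0$, \eqref{e:rec} and Taylor's theorem yield
\begin{equation}\label{e:poly}
x(\tau)=\sum_{j=1}^{k-1}\tau^jv_j+O(U^{s-1}),\qquad\|v_j\|\lesssim U^j,\qquad0\le\tau\le k+1 .
\end{equation}

\emph{Bias.} Suppose first that $U\le1$. Within distance $O(U)$ of $\theta^*$, the gradient of $F$ is $O(U)$. So dropping the remainder in \eqref{e:poly} changes $F(\theta^*+x(\tau))$ by $O(U^s)$. Replacing $F$ by its Taylor polynomial of order $k$ at $\theta^*$ costs another $O(U^s)$. The result is a polynomial in $\tau$ with constant term $F^*$, whose coefficient of $\tau^j$ is $O(U^j)$ for $j\ge1$. Its terms of degree above $k$ are $O(U^s)$.

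The weights satisfy $\sum_\tau d_\tau P(\tau)=P(0)$ for every polynomial $P$ of degree at most $k$. Hence
\[
\Big|\sum_\tau d_\tau F(\theta^*+x(\tau))-F^*\Big|\lesssim U^s .
\]
For $U>1$ the same bound follows from $F(\theta^*+x(\tau))-F^*\lesssim U^2$. The actual runs use independent copies of $(Z_t)$, which does not change expectations. So the ideal estimator has bias $O(r^s)$.

\emph{Variance.} For a test function $\psi$, the Poincar\'e inequality gives
\begin{equation}\label{e:var}
\Var\psi(\theta^*+x(\tau))\lesssim\sum_t\nu_t^2q^{2(T_0-t)}\,\E\|\nabla\psi(\theta^*+x(\tau))\|^2\lesssim\nu^2\,\E\|\nabla\psi(\theta^*+x(\tau))\|^2 .
\end{equation}
For $\psi=F$ the standard deviation is $O(\nu r)$. By \eqref{e:ideal} and Cauchy--Schwarz, passing from the ideal run to the actual run also costs $O(\nu r)$ in $L^2$. Since $\nu r\asymp r^2/\sqrt p$, the bound for $\Gamma$ follows.

\emph{Estimating $Y_0$.} We first build a test function whose gradient is small near $\theta^*$. One preliminary run, projected onto the ball of radius $1/\mu$, gives $\hat\theta$ with $\|\hat\theta-\theta^*\|_{L^a}\lesssim r$. A second run minimizes
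\[
w\mapsto\tfrac12\langle w,\nabla^2F(\hat\theta)w\rangle-2\langle\hat\theta,w\rangle,
\]
projecting after each step onto the ball of radius $2/\mu^2$. This ball contains the minimizer $w^*$, and the queries $\nabla^2f(\hat\theta,\zeta)w$ are bounded on it. Contraction gives an output $\hat w$ with $\|\hat w-w^*\|_{L^a}\lesssim r$.

Put $\psi(\theta)=\|\theta\|^2-\langle\hat w,\nabla F(\theta)\rangle$. Then $\psi(\theta^*)=Y_0$, and a scalar query evaluates $\psi$ with error $O(\sigma)$. Apply Steps 1 and 2 of Algorithm 2, evaluating $\psi$ in place of $F$ and reducing $\beta_0$ to cover the two extra runs.

Condition on the preliminary runs. Within distance $O(1)$ of $\theta^*$, the function $\psi$ has $k-1$ bounded derivatives, and the last is $\alpha$-H\"older. For $U\le1$, the bias argument with a Taylor polynomial of order $k-1$ gives the error $O(U^{s-1})$. For $U>1$ the error is $O(U^2)\le O(U^s)$. So the bias is $O(r^{s-1})$. Moreover,
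\[
\|\nabla\psi(\theta)\|=\|2\theta-\nabla^2F(\theta)\hat w\|\lesssim\|\hat w-w^*\|+\|\theta-\hat\theta\|+\|\theta-\hat\theta\|^{\bar\alpha}.
\]
On the segment between the ideal and actual endpoints, this is $O(r^{\bar\alpha})$ in $L^4$. By \eqref{e:ideal} and \eqref{e:var}, the remaining errors are $O(\nu r^{\bar\alpha})\lesssim r^2/\sqrt p+r^{s-1}$. \qed

\subsection{Proof of Theorem~\ref{th:mm}: Lower Bounds}
Write $\cR$ for either minimax error. We treat the three terms in turn.

\emph{The term $\sigma$.} Take $f(\theta,\zeta)=\frac12\|\theta\|^2-\zeta\theta_1$ with $\zeta\in[-1,1]$. If $\bar\zeta_i$ is the mean of client $i$ and $\bar\zeta$ is the global mean, then
\[
\Gamma=\frac12\Big(\frac1N\sum_i\bar\zeta_i^2-\bar\zeta^2\Big),\qquad Y_0=\bar\zeta^2 .
\]
All records of group 2 equal $1$. Client $i$ of group 1 draws an independent uniform bit $X_i$ and holds $\lfloor1/\epsilon\rfloor$ records equal to $-X_i/2$. All other records are zero. Then $\bar\zeta\ge1/6$ always. Put $d=\lfloor1/\epsilon\rfloor/(2n)$. Changing $X_i$ from $0$ to $1$ raises $\Gamma$ and lowers $Y_0$, each by at least $d/(6N)$.

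Under each notion of DP, one record changes the law of $\Pi$ by at most $0.6\epsilon$ in total variation. Thus $X_i$ changes it by at most $0.6$, and $\E\Var(X_i\mid\Pi)\ge0.1$. The bits are independent given $\Pi$. Projecting $Q\in\{\Gamma,Y_0\}$ onto the span of the centered bits gives
\[
\E\Var(Q\mid\Pi)\ge0.1\,N'\Big(\frac d{6N}\Big)^2\gtrsim\sigma^2 .
\]
So $\cR\gtrsim\sigma$. If $p<p_0$, then $r\lesssim\sigma$ and the proof is complete. Assume from now on that $p\ge p_0$. We apply Lemmas~\ref{l:hide} and~\ref{l:ip} at level $3\epsilon$, where still $\Delta\asymp\min\{1,r\}$.

\emph{The term $r^2/\sqrt p$.} Let $\mathsf S$ be the linear map that exchanges the two blocks of $m$ coordinates and sets the others to zero. Consider the losses
\[
\tfrac12\langle\theta,(I\pm c_0\mathsf S)^{-1}\theta\rangle-\langle\zeta,\theta\rangle,
\]
which lie in $\cF_s$ for small $c_0$. Each client's mean lies in one block, so its local minimum is the same for both signs. Between the two losses, $\Gamma$ differs by $2c_0\langle z_1,z_2\rangle$ and $Y_0$ differs by $8c_0\langle z_1,z_2\rangle$, up to sign. Run a near-optimal protocol for each loss on the same datasets, and subtract the outputs. This estimates $\langle z_1,z_2\rangle$ with error $O(\cR)$ at level $2\epsilon$. Lemma~\ref{l:ip} gives $\cR\gtrsim\Delta^2/\sqrt p$.

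\emph{The term $r^s$ for $\Gamma$.} Use the losses $f_\pm$ of \eqref{e:hard} with $P=1$ and $y_0=1/4$. If $\dist(z,\cC_\chi)\le\Delta/10$, both objectives are minimized at $y+z$, and
\[
F_+^*-F_-^*=2\chi c_0\Delta^s .
\]
Run a near-optimal protocol for $\Gamma$ with each loss. In addition, let each client release the difference of its two local minima with Laplace noise at level $\epsilon$. Together these estimate $F_+^*-F_-^*$ with error $O(\cR(\Gamma)+\sigma)$ at level $3\epsilon$. By Lemma~\ref{l:hide}, the estimate has the wrong sign with probability at least $2/5$ on some such datasets. Hence $\Delta^s\lesssim\cR(\Gamma)+\sigma\lesssim\cR(\Gamma)$.

\emph{The term $r^{s-1}$ for $Y_0$.} Take $P(x)=x_p$ and $y_0=1/4$. If $\dist(z,\cC_\chi)\le\Delta/10$, the two minimizers are $y+z\mp\chi c_0\Delta^{s-1}\mathbf e_p$, since these points lie where the cutoff equals $1$. The two values of $Y_0$ therefore differ by $-\chi c_0\Delta^{s-1}$. Subtracting the outputs of two near-optimal protocols and applying Lemma~\ref{l:hide} gives $\cR(Y_0)\gtrsim\Delta^{s-1}$.

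Since $\Delta\asymp\min\{1,r\}$, these bounds together prove the theorem. \qed

\end{document}
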